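# After the Scaling Limit: Exact Thresholds and Collapse in Regularized Online Learning, with Applications to Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Mattingly and Lu described the first $O(n)$ steps of regularized online algorithms in dimension $n$ by a nonlinear PDE. We study such algorithms on the sphere, started with little or no information, over any polynomial number of steps. For a class of penalties that includes $\ell_1$, Huber, SCAD and MCP, we find the exact threshold for a small overlap with the target to grow, and the exact growth rate. No such penalty lowers the threshold, and every nonzero one lowers the rate. We also find a second transition. Below the threshold, once the $\ell_1$ weight exceeds an explicit critical value, a fixed fraction of the squared norm migrates to fewer and fewer coordinates. After $n^{3/2+o(1)}$ samples it sits on a single coordinate, where it stays. The results apply to online sparse PCA, ICA and even single-index models.

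## I. Introduction

### A. Motivations

A natural way to learn a sparse direction from a stream is to shrink the iterate after each gradient step and then renormalize it. The scaling limit of [1], [2] describes this procedure for $O(n)$ steps. During that time the coordinates decouple, and each performs a one-dimensional noisy descent. The authors of [1] ask what this picture can say about nonconvex problems.

The first question is whether the regularizer helps the algorithm find the signal. A finite-horizon limit cannot answer it. The algorithm starts with almost no overlap, so the outcome is decided on longer time scales.

There is also a sign that the picture is incomplete at those scales. The uninformative steady state computed in [2] is a Laplace law whose second moment is generally not one, although the iterate is normalized at every step. This paper answers the question and finds the missing norm.

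### B. Examples of Online Learning Algorithms

We consider the recursion

$$
\tilde x_k=x_k+\frac{\tau}{\sqrt n}f\Big(\frac{a_k^Tx_k}{\sqrt n},y_k\Big)a_k,\qquad x_{k+1}=\frac{\sqrt n\,\eta(\tilde x_k)}{\|\eta(\tilde x_k)\|},\tag{1}
$$

where $\eta(x)=x-\varphi(x)/n$ acts entrywise and $\varphi=\Phi'$ is the derivative of a penalty. We assume the following.

- **(A.1)** The target $\xi$ has $\|\xi\|^2=n$ and uniformly bounded entries, whose empirical law converges to $\pi$.
- **(A.2)** The samples are i.i.d., with $a_k=\zeta_k\xi/\sqrt n+a_k^\perp$. Here $a_k^\perp$ is standard Gaussian on $\xi^\perp$ and independent of $(\zeta_k,y_k)$. The law of $(\zeta,y)$ is fixed and invariant under $\zeta\mapsto-\zeta$, and $\mathbf E\exp(|\zeta|^b+|y|^b)<\infty$ for some $b>0$.
- **(A.3)** The function $f(p,y)$ is $C^2$ in $p$. It and these derivatives grow at most polynomially.
- **(A.4)** The function $\varphi$ is a multiple of $\operatorname{sgn}$ plus an odd, bounded Lipschitz function.

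A bounded change of $\varphi$ within distance $O(1/n)$ of the origin affects nothing below, so exact soft thresholding is covered.

With an independent $z\sim\mathcal N(0,1)$ and $p=Q\zeta+\sqrt{1-Q^2}\,z$, define

$$
h(Q)=\tau\mathbf E\Big[f(p,y)\Big(\zeta-\frac{Qz}{\sqrt{1-Q^2}}\Big)\Big],\qquad g(Q)=\frac{\tau^2}{2}\mathbf Ef(p,y)^2 .
$$

Then $h$ is odd and $g$ is even, so $h(Q)=\kappa Q+O(Q^2)$ and $g(Q)=g_0+O(Q^2)$. We assume $\kappa\ge0$ and $g_0>0$.

The initial vector is the normalization of $q\xi+\sqrt{1-q^2}Z$, where $Z\sim\mathcal N(0,I_n)$ is independent of the samples. The case $q=0$ is the uniform random start.

**Example 1 (Regularized PCA).** For the spiked covariance model with SNR $\omega$, take $\zeta\sim\mathcal N(0,1+\omega)$ and $f=p$. Then (1) is the algorithm of [1], [2], with $\kappa=\tau\omega$ and $g_0=\tau^2/2$. When $\varphi=0$ it is Oja's method.

**Example 2 (Single-index models and ICA).** A standard normal $\zeta$ with a label depending on $|\zeta|$ gives the even single-index models, such as phase retrieval. A symmetric non-Gaussian $\zeta$ without labels gives online ICA [3]. In all cases $\kappa=\tau\mathbf E[(\zeta^2-1)\partial_pf(z,y)]$.

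### C. Contributions and Paper Outline

Section II states the threshold theorem and the collapse theorem, and Section III explains them. Section IV derives estimates that hold for polynomially many steps. Section V treats the long-time behavior of the PDE. Section VI treats the collapse, which requires following individual coordinates.

*Notation:* Time is $t=k/n$, and $x(t)=x_{\lfloor nt\rfloor}$. The empirical law of the pairs $(x^i(t),\xi^i)$ is $\mu_t$, and the overlap is $Q_t=\langle\mu_t,x\xi\rangle$. For the algorithm, $\Delta$ is a one-step increment and integrals are left-endpoint sums. The constants $c,C>0$ may change from line to line.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le Y\log^Cn$ outside an event whose probability decays faster than any power of $n$. Such bounds hold simultaneously for polynomially many times, coordinates and integrands. By the Borel–Cantelli lemma, we may argue on a realization where all those we use hold for large $n$. The horizon is $t\le n^K$, with $K\ge1$ arbitrary and fixed.

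## II. Summary of Main Results

### A. An Equilibrium Problem in 1-D

For $\theta\le0$, let

$$
\rho_\theta(x)\propto\exp\big[(\theta x^2/2-\Phi(x))/g_0\big].
$$

Let $v_0$ be the second moment of $\rho_0$, with $v_0=\infty$ if $\rho_0$ is not normalizable. The second moment of $\rho_\theta$ increases from $0$ to $v_0$ as $\theta$ increases from $-\infty$ to $0$. We treat two cases.

- **(D) Delocalized:** $v_0>1$. Let $\theta_*<0$ be the value at which the second moment is one.
- **(L) Localizing:** $v_0<1$, $\varphi$ is nondecreasing, and $\varphi(x)=\beta>0$ for large $x$. Let $\theta_*=0$.

Every bounded penalty satisfying (A.4) is in case (D), including SCAD, MCP and $\tanh(\alpha|x|)$. The penalty $\beta|x|$ has $v_0=2g_0^2/\beta^2$, so it is in case (D) for $\beta<\sqrt2g_0$ and in case (L) for $\beta>\sqrt2g_0$.

Put $\rho_*=\rho_{\theta_*}$ and $\mu_*=\rho_*\otimes\pi$. The variance of $\rho_*$ is

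$$
v=\min(1,v_0).
$$

Let $P_t$ be the semigroup of $\mathcal L=g_0\partial_x^2+(\theta_*x-\varphi)\partial_x$. Let $m$ be the spectral measure of the function $x$ for $-\mathcal L$ on $L^2(\rho_*)$. It has mass $v$, first moment $g_0$, and no atom at zero.

### B. The Threshold

**Theorem 1.** *Assume (D) or (L).*

*(a) If $\kappa v<g_0$, there is $q_0>0$ with the following property. For $0\le q\le q_0$ and any $T_n\to\infty$, the measures $\mu_t$ converge weakly to $\mu_*$, in probability, uniformly over $T_n\le t\le n^K$. In particular $Q_t\to0$ uniformly over this range.*

*(b) If $\kappa v>g_0$, let $\gamma>0$ solve*

$$
\frac{\kappa}{g_0}\int\frac{\lambda}{\lambda+\gamma}\,m(d\lambda)=1.\tag{2}
$$

*For each $\epsilon>0$ there are $\delta,q_0>0$ such that, for $0<q\le q_0$ and with probability tending to one, $|Q_t|$ first reaches $\delta$ at a time in $(1\pm\epsilon)\gamma^{-1}\log(1/q)$. Moreover*

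$$
\gamma\le\kappa-g_0/v,\tag{3}
$$

*with equality only if $\varphi=0$.*

**Remark 1.** Without a penalty, the threshold is $\kappa=g_0$ and the rate is $\kappa-g_0$. So regularization never lowers the threshold and always lowers the rate. Neither quantity depends on $\pi$, however sparse the target is.

### C. The Collapse

**Theorem 2.** *Assume (L), $\kappa v<g_0$ and $0\le q\le q_0$. The following hold with probability tending to one.*

*(a) For each fixed $\alpha\in(0,1/2)$, $\|x(n^\alpha)\|_\infty=n^{\alpha+o(1)}$.*

*(b) There is one index $i_*$ such that, for all $\sqrt n\log^Cn\le t\le n^K$,*

$$
x^{i_*}(t)^2=(1-v+o(1))\,n,\qquad \max_{i\ne i_*}|x^i(t)|\le2\log^2n,\qquad |Q_t|\le Cn^{-1/3}.
$$

The collapse therefore takes $n^{3/2+o(1)}$ samples. It occurs even when the data are pure noise.

**Example 3 (Oja's method with soft thresholding).** For PCA with $\varphi=\beta\operatorname{sgn}$ and $\beta\ne\tau^2/\sqrt2$, the critical SNR and the collapsing fraction are

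$$
\omega_c=\max\Big\{\frac\tau2,\frac{\beta^2}{\tau^3}\Big\},\qquad 1-v=\Big(1-\frac{\tau^4}{2\beta^2}\Big)_+ .
$$

The experiments of [2] use $\tau=0.5$ and $\beta=0.27$. For these values $\omega_c\approx0.58$, against $0.25$ for Oja's method. Below $\omega_c$, one coordinate ends up with about $57\%$ of the squared norm.

A smaller learning rate is no remedy. For a fixed objective with penalty weight $\bar\beta$, we have $\beta=\tau\bar\beta$, and the condition $\omega>\omega_c$ becomes

$$
\bar\beta^2/\omega<\tau<2\omega .
$$

There is thus a lower critical learning rate as well as an upper one, and the window between them can be empty.

### D. Connections to Prior Work

The finite-horizon PDE is due to Wang and Lu [2], [3] and Wang, Mattingly and Lu [1]. From numerical fixed points and simulations started at a nonzero overlap, [2] reports that thresholding lowers the critical SNR. Theorem 1 does not rule out those informative states. It shows that they are not reached from a small overlap in polynomial time.

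Without a coordinatewise regularizer, the overlap obeys a closed equation, and much more is known [4], [5], [6]. The sparse PCA guarantees of [7] threshold the output of Oja's method, so the nonlinearity is outside the loop. We know of no earlier rigorous determination of the threshold for (1), or of its collapse.

Condensation under two constraints is known at equilibrium [8], [9]. Loss of mass in infinite time is known for the Becker–Döring equations [10] and a related Fokker–Planck equation [11]. The large coordinates in our problem move much like clusters in the Carr–Penrose model [12]. For zero-range processes, [13] derives the formation of a condensate on a fixed number of sites. Theorem 2 follows a growing number of coordinates from a random start to a single condensate.

The variance criterion for mean-field stability is classical [14]. Our use of limits of shifted trajectories follows [15], and Lemma 8 uses reflection coupling as in [16].

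## III. Main Ideas and Insights

### A. The Norm Constraint Fixes the Response

Define

$$
\theta_t=\langle\mu_t,x\varphi\rangle-Q_th(Q_t)-g(Q_t).
$$

A typical coordinate follows

$$
dX=[\theta_tX+h(Q_t)\xi-\varphi(X)]\,dt+\sqrt{2g(Q_t)}\,dB.\tag{4}
$$

At equilibrium, a small constant force shifts the mean of $X$ by the force times the variance, divided by $g_0$. The overlap therefore feeds back on itself with gain $\kappa v/g_0$. A regularizer can reshape the law of $X$, but on the sphere it cannot raise the variance above one.

### B. Where the Missing Norm Goes

In case (L), typical coordinates hold only a fraction $v$ of the squared norm. The rest lies in large coordinates. Each of these loses magnitude at the same speed $\beta$, and normalization multiplies them all by the same factor. The largest gain and the smallest fall back to the origin. Noise prevents any two from staying tied, so only one remains.

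## IV. Estimates Valid for Polynomially Many Steps

Fix $\delta_0\in(0,1/2)$ such that $g_0/2\le g(Q)\le2g_0$ for $|Q|\le\delta_0$. All processes are stopped when $|Q|$ exceeds $\delta_0$.

### A. Decomposition and Embedding

**Lemma 1.** *The algorithm can be realized together with independent standard Brownian motions $W^i$ and adapted scalar processes $A,\Theta,H$ starting at zero, so that, with $N^i(t)=W^i(A(t))$,*

$$
x^i(t+\tfrac1n)=e^{\Delta\Theta}x^i+\xi^i\Delta H+\Delta N^i-\tfrac1n\varphi(\tilde x^i)+O_\prec(n^{-3/2}).\tag{5}
$$

*Here $\Delta A,\Delta\Theta,\Delta H\prec1/n$. For adapted $\chi$ with $|\chi|\le1$,*

$$
\int_s^t\chi(d\Theta-\theta\,du),\quad\int_s^t\chi(dH-h(Q)du),\quad\int_s^t\chi(dA-2g(Q)du)\ \prec\ \frac{1+t-s}{\sqrt n},\tag{6}
$$

$$
\int_s^t\chi\,dN^i\prec\Big(\frac1n+\int_s^t\chi^2du\Big)^{1/2}.\tag{7}
$$

*Proof.* Let $e_1=\xi/\sqrt n$ and $e_2=(x-Q\xi)/\sqrt{n(1-Q^2)}$. We may generate the sample as

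$$
a=(\zeta-\zeta')e_1+(z-z')e_2+G,
$$

where $G\sim\mathcal N(0,I_n)$ is independent of $(\zeta,y,z)$, $\zeta'=e_1^TG$ and $z'=e_2^TG$. Then $a^Tx/\sqrt n=p$, so $f=f(p,y)$ does not depend on $G$. We can therefore set $\Delta A=\tau^2f^2/n$ and realize $\tau fG/\sqrt n$ as $\Delta N$. This gives $\tilde x=\alpha x+\xi\Delta H+\Delta N$, with

$$
\alpha=1+\frac{\tau f\,(z-z')}{n\sqrt{1-Q^2}},\qquad\Delta H=\frac{\tau f}{n}\Big[\zeta-\zeta'-\frac{Q(z-z')}{\sqrt{1-Q^2}}\Big].
$$

Next, $\|\tilde x\|^2=n+2\tau fp+\tau^2f^2\|a\|^2/n$. Hence the normalizing factor $\nu$ in (1) satisfies

$$
\log\nu=\tfrac1n\big[\langle\mu,x\varphi\rangle-\tau fp-\tfrac12\tau^2f^2\big]+O_\prec(n^{-3/2}).
$$

Setting $\Delta\Theta=\log(\nu\alpha)$ gives (5).

The increments $\Delta H$ and $\Delta A$ have conditional means $h(Q)/n$ and $2g(Q)/n$. The leading part of $\Delta\Theta$ has conditional mean $\theta/n$. Truncation and Azuma's inequality give (6). They also give (7), after a dyadic union bound over the value of $\int\chi^2$. ∎

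### B. A Discrete Itô Formula

**Lemma 2.** *Let $u(t,x,\xi)$ be deterministic and $C^1$ in $(t,x)$, with $|u_x|\le C$. Suppose $u_{xx}$ is Lipschitz on each half-line and has a jump of at most $C$ at $x=0$. Let $\Gamma(t)\ge1$ bound, over the step starting at $t$, these Lipschitz constants and also $u_{xx}^2$, $|u_{tx}|$ and $n^{-1/2}|u_{tt}|$. Then*

$$
\langle\mu,u\rangle\Big|_s^t-\int_s^t\big\langle\mu,\,u_t+(\theta x+h(Q)\xi-\varphi)u_x+g(Q)u_{xx}\big\rangle\prec\frac{1+\int_s^t\Gamma}{\sqrt n}.\tag{8}
$$

*Moreover, for $0<d\le1$,*

$$
\int_t^{t+1}\mu_s(|x|\le d)\,ds\le Cd+O_\prec(n^{-1/2}).\tag{9}
$$

*Proof.* By (5), $\Delta x^i=\Delta N^i+O_\prec((1+|x^i|)/n)$. Both $|\Delta x^i|$ and $|\tilde x^i-x^i|$ are at most $d_n=n^{-1/2}\log^Cn$.

It suffices to prove (9) for $d\ge d_n$. Let $F(0)=F'(0)=0$ and $F''=d^{-1}\mathbf 1_{[-2d,2d]}$. Then $|F'|\le2$ and

$$
\Delta F(x^i)\ge F'(x^i)\Delta x^i+\frac{(\Delta x^i)^2}{2d}\mathbf 1_{|x^i|\le d}.
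$$

Average over $i$ and sum over a unit of time. The terms containing $F$ and $F'$ total at most $C$, by (5)–(7) and $\langle\mu,|x|\rangle\le1$. Replacing $(\Delta x^i)^2$ by $2g(Q)/n$ changes the sum of $(\Delta x^i)^2\mathbf 1_{|x^i|\le d}$ by $O_\prec(n^{-1/2})$. This proves (9).

For (8), expand to second order in $x$ and first order in time, and replace $\varphi(\tilde x^i)$ by $\varphi(x^i)$. The averaged error in one step is

$$
O_\prec\big(\Gamma n^{-3/2}+n^{-1}\mu(|x|\le d_n)\big),
$$

and (9) controls its sum. What remains differs from the integral in (8) by a martingale with increments $O_\prec(\sqrt\Gamma/n)$. Azuma's inequality finishes the proof. ∎

## V. Long-Time Behavior of the Limiting PDE

### A. A Rigidity Property

Let $\mathcal K$ be the set of probability laws of $(x,\xi)$ with $\langle\mu,x^2\rangle\le1$ and with $\xi$ in the bounded range of (A.1). It is weakly compact, and $Q$ and $\theta$ are continuous on it.

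A *solution* is a continuous path in $\mathcal K$, with $\xi$-marginal $\pi$ and $|Q|\le\delta_0$, that weakly satisfies

$$
\partial_t\mu=-\partial_x\big[(\theta_tx+h(Q_t)\xi-\varphi)\mu\big]+g(Q_t)\partial_x^2\mu .\tag{10}
$$

We allow second moments below one, and we never need uniqueness for (10).

By (8), any sequence of time-shifted paths of the algorithm, with $n\to\infty$, has a subsequence converging locally uniformly to a solution. The bound (9) handles the jump of $\varphi$. Sequences of solutions are compact in the same way.

A weak solution of a Fokker–Planck equation with integrable coefficients is the family of marginals of the associated diffusion [17]. Here that diffusion is (4). Given its coefficients, it has pathwise uniqueness, and Itô's formula applies to the Sobolev solutions of its backward equation [18].

**Proposition 1.** *A solution on $(-\infty,0]$ with $Q\equiv0$ is identically $\mu_*$.*

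*Consequently, for every neighborhood $\mathcal U$ of $\mu_*$ there are $\delta,T>0$ such that $|Q|\le\delta$ on $[t-T,t]$ implies $\mu_t\in\mathcal U$. This holds for all solutions, and for the algorithm when $n$ is large.*

*Proof.* Let $\varrho_t$ be the density of $x$, and put

$$
M_t=1-\int x^2\varrho_t\ge0,\qquad\mathcal F(\varrho)=g_0\int\varrho\log\varrho+\int\Phi\varrho .
$$

Equation (4) gives $M'=2\theta M$. By Lemma 7, $\mathcal F(\varrho_t)$ is bounded.

When the drift is square integrable and the entropy and second moment are finite, the Fisher information is locally integrable in time and the entropy obeys the chain rule [19], [20]. With $V=\theta x-\varphi-g_0\partial_x\log\varrho$, this gives

$$
\frac d{dt}\mathcal F(\varrho_t)=-\int V^2\varrho_t-\theta_t^2M_t\le0 .
$$

Choose $t_j\to-\infty$ along which $\int V^2\varrho\to0$ and $(\varrho_{t_j},\theta_{t_j})\to(\varrho,\theta)$. The limit satisfies $g_0\varrho'=(\theta x-\varphi)\varrho$, so $\theta\le0$ and $\varrho=\rho_\theta$. Integration by parts and the definition of $\theta$ give

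$$
\theta\int x^2\varrho=\int x\varphi\varrho-g_0=\theta .
$$

Together with $\int x^2\varrho\le1$, this forces $\theta=\theta_*$.

Lemma 7 gives $\mathcal F(\varrho_{t_j})\to\mathcal F(\rho_*)$, so $\mathcal F(\varrho_t)\le\mathcal F(\rho_*)$ for all $t$. On the other hand,

$$
\mathcal F(\varrho_t)-\mathcal F(\rho_*)=g_0\,\mathrm{KL}(\varrho_t\|\rho_*)+\tfrac12|\theta_*|M_t .
$$

Thus $\varrho_t\equiv\rho_*$ and $\theta_t\equiv\theta_*$. Given $\xi$, the process (4) is now the ergodic diffusion with generator $\mathcal L$, started arbitrarily far in the past. Hence $\mu_t=\mu_*$.

The second assertion follows by compactness. ∎

### B. The Response Equation

Given a solution, let $u_{s,t}(x)$ be the mean at time $t$ of (4) with the term $h(Q)\xi$ removed, started from $x$ at time $s$. Itô's formula gives

$$
Q_t=\langle\mu_s,\xi u_{s,t}\rangle+\int_s^tR(t,s')h(Q_{s'})\,ds',\qquad R(t,s)=\langle\mu_s,\xi^2u'_{s,t}\rangle\ge0.\tag{11}
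$$

At equilibrium, the kernel at lag $\ell$ is

$$
R_*(\ell)=\int\rho_*\,\partial_xP_\ell x=\frac1{g_0}\int\lambda e^{-\lambda\ell}m(d\lambda),\qquad\int_0^\infty R_*=\frac v{g_0}.\tag{12}
$$

For any $\epsilon,\ell_0>0$ there are $\delta,T$ such that $|Q|\le\delta$ on $[t-T,t]$ implies

$$
|\theta_t-\theta_*|+\int_0^{\ell_0}|R(t,t-\ell)-R_*(\ell)|\,d\ell\le\epsilon.\tag{13}
$$

To see this, let $\delta\to0$ and $T\to\infty$. By Proposition 1 the coefficients converge, so $u_{t-\ell,t}\to P_\ell x$ pointwise. By Lemma 8 the derivatives are bounded, so they converge weak-$*$. By Lemma 7 the $\xi^2$-weighted densities converge in $L^1$. Dominated convergence gives (13).

For a solution with our initial law, the first term of (11) at $s=0$ is $\mathbf E\,\xi u_{0,t}(q\xi+\sqrt{1-q^2}z)$. Since $u_{0,t}$ is odd and nondecreasing, this lies between $cq\,u_{0,t}(1)$ and $q\operatorname{Lip}(u_{0,t})$ when $q\le1/2$. In particular, Lemma 8 and Grönwall's inequality give

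$$
|Q_t|\le Cqe^{Ct}.\tag{14}
$$

### C. Proof of Theorem 1(b), and of Theorem 1(a) in Case (D)

*Part (b).* Consider a solution with our initial law, for as long as $|Q|\le\delta$. For small $\delta$, (13) shows that after a bounded time $\theta\le\theta_*/2$ in case (D) and $\theta\le\gamma/2$ in case (L). Lemma 8 then gives $\operatorname{Lip}(u_{s,t})\le Ce^{\gamma(t-s)/2}$ for all $0\le s\le t$.

Fix $0<\gamma_-<\gamma<\gamma_+$. The kernel $k(t,\ell)=R(t,t-\ell)h(Q_{t-\ell})/Q_{t-\ell}$ is nonnegative. By (2), (12) and (13), we can decrease $\delta$ and choose $T$ so that, for $t\ge T$,

$$
\int_0^tk(t,\ell)e^{-\gamma_-\ell}d\ell\ge1+c,\qquad\int_0^tk(t,\ell)e^{-\gamma_+\ell}d\ell\le1-c .
$$

On $[0,T]$, positivity in (11) and Lemma 8 give $cq\le Q_t\le Cq$. Applying (11) at a first crossing time now yields

$$
cqe^{\gamma_-t}\le Q_t\le Cqe^{\gamma_+t}
$$

for as long as $|Q|\le\delta$. Every limit of the algorithm obeys these bounds, which proves the claim about the hitting time.

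Jensen's inequality for the probability measure $m/v$, whose mean is $g_0/v$, turns (2) into $1\le\kappa/(\gamma+g_0/v)$. This is (3). Equality requires $x$ to be an eigenfunction of $\mathcal L$. Then $\varphi$ is linear and bounded, hence zero.

*Part (a), case (D).* Consider a solution on $(-\infty,0]$ with $\bar Q=\sup|Q|\le\delta$. For small $\delta$ we have $\theta\le\theta_*/2$, so $\operatorname{Lip}(u_{s,t})$ decays exponentially. Let $s\to-\infty$ in (11) and use (13). This gives

$$
\bar Q\le(\kappa v/g_0+\epsilon_\delta)\bar Q,
$$

where $\epsilon_\delta\to0$ as $\delta\to0$. Fix $\delta$ so that the factor is below one. Then every such solution has $Q\equiv0$ and equals $\mu_*$.

Suppose the algorithm reached $|Q|=\delta$ before time $n^K$ along sequences $q\to0$ and $n\to\infty$. By (14), the first such times would diverge. Shifting them to zero would produce a solution as above with $|Q_0|=\delta$, a contradiction.

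So $|Q|<\delta$ throughout, for small $q$ and large $n$. Any limit along diverging times is then a solution as above, and equals $\mu_*$. ∎

## VI. The Localizing Case: Proofs and Technical Details

Assume (L) and $\kappa v<g_0$. Put

$$
r(t)=\max(|Q_t|,|\theta_t|),\qquad w(t)=e^{-\Theta(t)},\qquad X^i(t)=w(t)|x^i(t)| .
$$

Choose $x_*>1$ such that $\varphi(x)=\beta$ for $x\ge x_*-1$. A coordinate *survives* on a time interval if $|x^i|>x_*$ throughout. Its sign $e^i$ is then constant, and (5) gives

$$
X^i(t)=X^i(s)+e^i\int_s^tw\,(dN^i+\xi^idH)-\big(\beta+O_\prec(n^{-1/2})\big)\int_s^tw .\tag{15}
$$

Below, $r_0$ is a sufficiently small constant and the level $r$ ranges over a geometric grid.

### A. Bounding the Tails

**Lemma 3.** *Suppose $r(\cdot)\le r$ on an interval $I$ ending at $t$, where $n^{-0.4}\le r\le r_0$. For all $y\ge0$, the fraction of coordinates that do not survive on $I$ and have $|x^i(t)|>y$ is at most*

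$$
Ce^{-cy}+C(1+|I|)\big(e^{-c/r}+n^{-1}\log^2n\big).
$$

*If $r\le\log^{-3}n$, the second term can be replaced by $n^{-1}\log^2n$, and every non-survivor has $|x^i(t)|\le2\log^2n$.*

*Proof.* For a small constant $c_1>0$, let

$$
Y_j^i=\sup\big\{|W^i(b)-W^i(a)|-c_1(b-a):\ 0\le a\le b,\ j\le b\le j+1\big\}.
$$

These variables are independent over $i$ and have uniform exponential tails. By Chernoff's bound, for all relevant $j$ and all $y$,

$$
\#\{i:Y_j^i>y\}\le Cne^{-cy}+\log^2n,\qquad\max_iY^i_j\le\log^2n .
$$

Discard the coordinates with $Y_j^i>\beta/(8r)$ for some $j$ in the range of $\lfloor A\rfloor$ on $I$. Their fraction is bounded by the second term in the lemma, and there are none if $r\le\log^{-3}n$.

We claim that any other coordinate satisfies $|x^i(t')|\le C+Y^i_{\lfloor A(t')\rfloor}$ at all times $t'\in I$ after a visit to $[-x_*,x_*]$. Argue by induction on $t'$, and let $s$ be the last visit. Between $s$ and $t'$ we have $|x^i|\le\beta/(4r)$. Summing (5) and using (6),

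$$
|x^i(t')|\le C+|N^i(t')-N^i(s)|-\tfrac\beta2(t'-s).
$$

Since $A(t')-A(s)\le C(t'-s)+1$, the claim follows for small $c_1$. The count above finishes the proof. ∎

**Lemma 4.** *There is $c_0>0$ with the following property. Fix $\epsilon\in(0,1)$ and let $n^{-c_0}\le r\le r_0(\epsilon)$. If $r(\cdot)\le r$ on an interval $[s,t]$ of length $T_r=r^{-1-2\epsilon}$, then the fraction of survivors on that interval is at most $Cr^{2+2\epsilon}$.*

*Proof.* Put $L=r^{-1-\epsilon}$. At any one time, at most a fraction $L^{-2}$ of the coordinates exceed $L$ in magnitude.

Let $t'$ be the first time that $\chi=w/w(s)$ leaves $[L^{-3},L]$, or $t$ if it never does. By (6), $\log\chi$ changes by at most $2r\ell+O_\prec(n^{-1/2})$ over a time $\ell$. For small $c_0$, Lemma 10 therefore applies with $\delta=1/20$.

Suppose first that $\chi$ exits below. By (15), every survivor with $|x^i(t')|\le L$ has

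$$
|x^i(s)|+e^i\int_s^{t'}\chi\,(dN^i+\xi^idH)
$$

in one common interval of length $3L^{-2}$. The variance $\int\chi^2dA$ is at least $c$. By Lemma 10, the fraction of such coordinates is at most $CL^{-2}$.

In the remaining cases, there is $s'\in[s,t']$ with

$$
\int_{s'}^{t'}\chi\ge\frac{4L}{\beta}\chi(s').\tag{16}
$$

If $\chi$ exits above, take $s'=s$, since the integral is at least $cL/r$. If $\chi$ does not exit and (16) always fails, integration backwards from $t-1$ gives $\int_s^t\chi\ge L^{-3}e^{cT_r/L}$. This exceeds $LT_r$, which is impossible.

Rescale so that $\chi(s')=1$, and let $J=\int_{s'}^{t'}\chi$. By (16), $t'-s'\ge1/r$. Hence $\max\chi\le CrJ$ on this interval, and $\int_{s'}^{t'}\chi^2dA\le CrJ^2$.

By (15), a survivor with $|x^i(s')|\le L$ must have $e^i\int_{s'}^{t'}\chi\,dN^i\ge\beta J/2$. By Lemma 10 and a union bound over $s'$, the fraction of such coordinates is at most $2e^{-c/r}+n^{-1/2}$. ∎

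### B. Contraction of the Order Parameters

Fix $\varsigma$ with $\max(v,\kappa v/g_0)<\varsigma<1$.

**Lemma 5.** *Fix $\epsilon>0$, let $n^{-0.4}\le r\le r_0(\epsilon)$, and put $U=\log^2(1/r)$. Suppose that $r(s)\le r$ and*

$$
\mu_s(|x|>y)\le Ce^{-cy}+r^{2+\epsilon}\quad\text{for all }y\ge0\tag{17}
$$

*whenever $s\in[t-U,t]$. Then $r(t)\le\varsigma r$.*

*Proof.* In this proof, $o(r)$ is an arbitrarily small multiple of $r$ when $r_0$ is small and $n$ is large. The functions $\psi_1=x$ and $\psi_2=x\varphi-g_0$ are Lipschitz and centered under $\rho_*$.

Apply Lemma 2 on $[t-U,t]$ to $\xi P_{t-s+1/n}\psi_1$ and to $P_{t-s+1/n}\psi_2$. By Lemma 9, the errors are $O_\prec(n^{-1/2})=o(r)$, including those from the shift by $1/n$. Subtracting $\mathcal L$ from the operator in (8) leaves

$$
(\theta x+h(Q)\xi)\partial_x+(g(Q)-g_0)\partial_x^2 .
$$

The last term contributes $O(r^2U)=o(r)$.

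Lemma 9, (17) and Cauchy–Schwarz give

$$
\big\langle\mu_s,\ |P_\ell\psi_j|+(1+|x|)|\partial_xP_\ell\psi_j|\big\rangle\le Ce^{-c\ell}+Cr^{1+\epsilon/2}.
$$

So the initial term is $o(r)$, and lags above $\ell_0$ contribute at most $Cre^{-c\ell_0}+o(r)$. At lags up to $\ell_0$, Proposition 1 lets us replace $\mu_s$ by $\mu_*$ at cost $o(r)$. The cross terms then vanish by parity. Taking $\ell_0$ large, we obtain

$$
Q_t=\kappa\int_0^UR_*(\ell)Q_{t-\ell}\,d\ell+o(r),\qquad\theta_t=\int_0^US_*(\ell)\theta_{t-\ell}\,d\ell+o(r),
$$

where $S_*(\ell)=\int\rho_*\,x\,\partial_xP_\ell\psi_2$.

The function $\psi_2$ is nondecreasing in $|x|$, and the absolute value of the diffusion is stochastically monotone. Hence $S_*\ge0$. Integration by parts gives

$$
\int_0^\infty S_*=\frac1{2g_0}\int x^2\psi_2\,\rho_*=\frac{3g_0v-g_0v}{2g_0}=v .
$$

Both kernels are thus nonnegative, with masses below $\varsigma$. ∎

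**Proposition 2.** *For small $q$ and every $\epsilon>0$,*

$$
r(t)\le C_\epsilon t^{-1+\epsilon}+Cn^{-c_0}\qquad(1\le t\le n^K).\tag{18}
$$

*Proof.* Let $n^{-c_0}\le r\le r_0$, and suppose $r(\cdot)\le r$ on $[t-2T_r,t]$. Lemmas 3 and 4 give (17), so $r(t)\le\varsigma r$. One step changes $r(\cdot)$ by $O_\prec(n^{-1/2})$. By induction, the bound $\varsigma r$ holds at all later times.

By (14) and Proposition 1, the hypothesis holds for $r=r_0$ at some bounded time, provided $q$ is small. Iterate over $r=\varsigma^jr_0$ and sum the waiting times. This gives $r(t)\le Ct^{-1/(1+2\epsilon)}+Cn^{-c_0}$.

Once $r(t)$ is known to become small, the argument can be restarted with any smaller $\epsilon$. The condition on $q$ therefore does not depend on $\epsilon$. ∎

Propositions 1 and 2 prove Theorem 1(a) in case (L).

### C. Only One Coordinate Survives

Let $\Lambda=\log^{C_1}n$ with $C_1$ large, and put $t_1=\Lambda^4$. Let $\mathcal S(t)$ be the set of survivors on $[t_1,t]$. This set can only shrink.

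For $t\ge t_1/2$ we have $r(t)\le\Lambda^{-2}$. For $t\ge t_1$, the coordinates outside $\mathcal S(t)$ are therefore at most $2\log^2n$ in magnitude, and (17) gives $\mu_t(|x|>y)\le Ce^{-cy}+\Lambda^{-4}$. The latter makes $x^2\mathbf 1_{|x|\le2\Lambda}$ uniformly integrable. Theorem 1(a) then yields

$$
\sum_{i:\,|x^i(t)|>2\Lambda}x^i(t)^2=(1-v+o(1))\,n.\tag{19}
$$

Every index in this sum belongs to $\mathcal S(t)$.

Split $[s,t]$ into blocks of length $\sqrt\Lambda$. On each block $w$ changes by a bounded factor. On each full block, (6) and (7) make the stochastic integral in (15) $o(\int w)$. Thus, for $t_1\le s\le t$ and every $i$, the right side of (15) is at most

$$
X^i(s)-\frac\beta2\int_s^tw+\Lambda w(t).\tag{20}
$$

For the indices in (19), this gives $X^i(t)/2\le X^i(s)-\frac\beta2\int_s^tw$. Summing squares over these indices, and then using any one of them, we get

$$
w(t)\le Cw(s),\qquad\int_s^tw\le\frac2\beta\max_iX^i(s)\le C\sqrt n\,w(s).\tag{21}
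$$

In particular, $w$ falls by at least half over every interval of length $C\sqrt n$.

**Lemma 6.** *Fix $c'>0$. Suppose distinct coordinates $i,j$ survive on an interval after $t_1$, and that on this interval*

$$
|e^i\xi^i-e^j\xi^j|\,|Q|\le Cn^{-1/4-c'}.
$$

*Then the interval has length $O_\prec(\sqrt n)$.*

*Proof.* Let $D=X^i-X^j$. The two $\beta$ terms in (15) cancel.

Take a time $s$ at least $\sqrt n\log^2n$ before the end of the interval, and put $t=s+\sqrt n\log^2n$. Then $|D(t)|\le\sqrt n\,w(t)\le w(s)$. By (21), $\int_s^tw^2\le C\sqrt n\,w(s)^2$. Applying (6) and (7) to $D(t)-D(s)$ gives

$$
D(s)\prec n^{1/4}w(s).\tag{22}
$$

We show that (22) cannot hold for long. Let $\hat w$ be the running minimum of $w$ since $t_1$, and put $\hat D=D/\hat w$. Then $1\le w/\hat w\le C$. Since $\hat w$ is nonincreasing,

$$
\Delta(\hat D^2)\ge2\hat D\,\frac{\Delta D}{\hat w}+\Big(\frac{\Delta D}{\hat w}\Big)^2 .
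$$

Sum over a period of length $T\ge1$ on which (22) holds. The left side totals $O_\prec(\sqrt n)$. The squares total at least $cT$, because $W^i$ and $W^j$ are independent. By (6) and (7), the middle terms total $O_\prec(n^{1/4}\sqrt T)+o(T)$. Hence $T\prec\sqrt n$. ∎

*Proof of Theorem 2(b).* We apply Lemma 6 twice.

By (18), $|Q|\le Cn^{-c_0}$ after time $\sqrt n$. Cover the range of $e^i\xi^i$ by $Cn^{1/4}$ intervals of length $n^{-1/4}$. After time $O_\prec(\sqrt n)$, each contains at most one survivor. Lemma 3 then gives

$$
\mu_t(|x|>y)\le Ce^{-cy}+Cn^{-3/4}.
$$

We can now iterate Lemma 5 with $\epsilon=0.1$. After a further polylogarithmic time, $r(t)\le Cn^{-1/3}$.

At this point Lemma 6 applies to every pair, so after time $O_\prec(\sqrt n)$ at most one survivor remains. By (19) there is exactly one, and it has the stated size. Its index never changes, because $\mathcal S(t)$ only shrinks. ∎

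### D. The Speed of the Collapse

*Proof of Theorem 2(a).* By (18), $\int_0^{t_1}|\theta|=o(\log n)$. So $w=n^{o(1)}$ on $[0,t_1]$, and (5) gives $\max_iX^i(t_1)\le n^{o(1)}$. By (20) and (21), for $t\ge t_1$,

$$
\lambda(t):=\beta\int_{t_1}^tw\le n^{o(1)},\qquad w(t)\le\frac{n^{o(1)}}t,\qquad\max_iX^i(t)\le n^{o(1)}.\tag{23}
$$

We need a matching lower bound on $w$.

*Step 1: reduction to a moving threshold.* Fix a small $\delta>0$ and put $d=n^{-\delta/10}$. Let $t_2$ be the first time that $w\le n^{-\delta/2}$. Then $t_1+1\le t_2\le n^\delta$. With $e^i\in\{\pm1\}$ the sign of $x^i(t_1)$, define

$$
Z^i=X^i(t_1)+e^i\int_{t_1}^{t_2}w\,(dN^i+\xi^idH),\qquad\Psi(\lambda)=\sum_i(Z^i-\lambda)_+^2 .
$$

Let $t_2\le t\le\sqrt n$. By (7), (21) and (23), the noise added on $[t_2,t]$ is at most $n^{-\delta/4+o(1)}$. The $dH$ term is at most $n^{-\delta/5}$. To see this, apply (6) on unit intervals, and use $w\le Cn^{-\delta/2}$ before time $n^{\delta/4}$ and (18) afterwards.

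Survivors therefore have $X^i(t)=Z^i-\lambda(t)+o(d)$. For a non-survivor, (20) applied from its first visit to $[-x_*,x_*]$ gives $Z^i-\lambda(t)\le C\Lambda w(t)+o(d)\le d$. Combining these facts with (19),

$$
\Psi(\lambda(t)+d)\le nw(t)^2\le C\Psi(\lambda(t)-d).\tag{24}
$$

*Step 2: $\Psi$ cannot fall abruptly.* Apply Lemma 10 to the $Z^i$. The standard deviation there is at least $n^{-o(1)}$. A shift by $5d$ therefore changes each Gaussian tail probability by a factor $1+o(1)$, up to an additive $n^{-2}$. It follows that

$$
\#\{i:Z^i>\lambda+3d\}\ge\tfrac18\#\{i:Z^i>\lambda\}-Cn^{9\delta}.
$$

Integrating, and using $\max_iZ^i\le n^{o(1)}$, we get $\Psi(\lambda+3d)\ge\Psi(\lambda)/8-n^{10\delta}$ for $\lambda\ge-1$. With (24), this gives

$$
nw(t)^2\ge c\,nw(s)^2-n^{10\delta}\quad\text{whenever }t_2\le s\le t\text{ and }\lambda(t)-\lambda(s)\le d.\tag{25}
$$

*Step 3: conclusion.* Let $t\in[n^\alpha,2n^\alpha]$, and take $\delta$ small compared with $\alpha$ and $1/2-\alpha$. Put $b=c_2d/t$ for a small constant $c_2$.

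If $w$ first falls to $b$ at a time $s\le t$, then $s\ge t_2$, and (21) gives $\lambda(t)-\lambda(s)\le d$. Since $nb^2\gg n^{10\delta}$, (25) gives $w(t)\ge cb$. If $w$ does not fall to $b$, the same bound is immediate. As $\delta$ is arbitrary, $w(t)=n^{o(1)}/t$.

Now (21) on $[n^\alpha,2n^\alpha]$ gives $\max_iX^i(n^\alpha)\ge n^{-o(1)}$, and (23) gives the reverse bound. Dividing by $w(n^\alpha)$ completes the proof. ∎

## VII. Conclusion

For the algorithms studied here, the variance of one explicit law on the line decides both whether a weak signal is amplified and how much of the norm collapses. In the collapsing phase, the decoupled picture of [1] remains correct for typical coordinates. It misses a fixed fraction of the squared norm, which ends up on one coordinate.

Several cases remain open. Theorem 1(b) needs a positive, though arbitrarily small, initial overlap. We do not treat the boundary $v_0=1$, or penalties with $v_0<1$ outside class (L). We also do not identify the law of the winning index.

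## Appendix: Useful Lemmas

**Lemma 7.** *Consider the measures $\mu_t$ over all solutions defined on $[t-1,t]$. Their $x$-densities are relatively compact in $L^1$, also when weighted by $\xi^2$. The entropy is bounded and continuous on the closure of the unweighted densities.*

*Proof.* On $[t-d,t]$, remove the bounded drift $h(Q)\xi-\varphi$ from (4). What is left has Gaussian transitions. The Girsanov density is within $C\sqrt d$ of one in $L^2$. So our densities are within $C\sqrt d$ in $L^1$ of Gaussian smoothings of a tight family, which proves compactness.

For $d=1$, Cauchy–Schwarz gives $\mu_t(x\in E)\le C|E|^{1/2}$, and hence $|\{\varrho_t>y\}|\le Cy^{-2}$. Together with the second-moment bound, this makes $\varrho_t\log\varrho_t$ uniformly integrable, with uniformly small tails. ∎

**Lemma 8.** *The function $u_{s,t}$ is odd and nondecreasing. For bounded $t-s$, $u_{s,t}(1)$ is bounded below by a positive constant. The Lipschitz constant of $u_{s,t}$ is at most:*

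- *$Ce^{C(t-s)}$ in general;*
- *$Ce^{-c(t-s)}$ if $\theta\le\theta_*/2<0$ on $[s,t]$;*
- *$\exp\int_s^t\theta$ if $\varphi$ is nondecreasing.*

*Proof.* Symmetry gives oddness. Synchronous coupling gives monotonicity and the last bound. By symmetry again, $u_{s,t}(1)$ is the mean restricted to paths that avoid zero, and Girsanov's theorem bounds this from below.

Under reflection coupling, the distance $d$ has diffusion term $4g(Q)\partial_d^2$ and drift at most $\theta d+2\|\varphi\|_\infty$. Take $F(d)=d+C_2(1-e^{-C_3d})$ with $2g_0C_3\ge2\|\varphi\|_\infty+1$. The drift of $F(d)$ is at most

$$
2\|\varphi\|_\infty-C_2C_3e^{-C_3d}+\theta dF'(d).
$$

For large $C_2$, this is at most $Cd$ in general, and at most $-cd$ when $\theta\le\theta_*/2<0$. Since $F(d)$ is comparable to $d$, the first two bounds follow. ∎

**Lemma 9.** *In case (L), let $\psi$ be Lipschitz and centered under $\rho_*$. For $\ell\ge1/n$, the function $P_\ell\psi$ satisfies the conditions of Lemma 2 with $\Gamma=C(1+1/\ell)$. Also $\|P_{1/n}\psi-\psi\|_\infty\le Cn^{-1/2}$, and*

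$$
|P_\ell\psi|+(1+|x|)|\partial_xP_\ell\psi|\le Ce^{-c\ell}+C(1+|x|)\mathbf 1_{|x|>c\ell}.
$$

*Proof.* Synchronous coupling gives $|\partial_xP_\ell\psi|\le C$, and so $|P_\ell\psi|\le C(1+|x|)$. The bound on $P_{1/n}\psi-\psi$ follows from the boundedness of the drift.

A bounded first-order perturbation of $g_0\partial_x^2$ generates an analytic semigroup on $L^\infty$ [21]. In operator norm, for $j=1,2$,

$$
\|\mathcal L^jP_\ell\|\le C(1+\ell^{-j}),\qquad\|\partial_xP_\ell\|\le C(1+\ell^{-1/2}).
$$

Mollify at scale $d=\min(\sqrt\ell,1)$ to write $\psi=\psi^a+\psi^b$, with $\|\psi^a\|_\infty\le Cd$ and $\|\mathcal L\psi^b\|_\infty\le C/d$. For $u=P_\ell\psi$, this gives

$$
|\partial_\ell^ju|\le C(1+\ell^{1/2-j}),\qquad|\partial_x\partial_\ell u|\le C(1+\ell^{-1}).
$$

The identity $g_0u_{xx}=\partial_\ell u+\varphi u_x$ supplies the remaining conditions of Lemma 2.

The drift is $-\beta\operatorname{sgn}x$ outside a compact set, so $\cosh(c_1x)$ is a geometric Lyapunov function for small $c_1$. Compact sets are small sets, by Girsanov's theorem. Harris' theorem [22] gives $|u|\le Ce^{c_1|x|-c\ell}$. Interpolating with the bound on $u_{xx}$ gives an estimate of the same form for $u_x$ when $\ell\ge1$. ∎

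The last lemma lets us treat a slowly varying adapted weight as deterministic when counting coordinates.

**Lemma 10.** *Fix $0<\delta\le1/20$, a time $s$, and a stopping time $t'\in[s,s+n^\delta]$. Let $\chi$ be adapted, with $|\chi|\le n^\delta$ and*

$$
|\chi(a)-\chi(a')|\le n^\delta(|a-a'|+n^{-0.4})\quad\text{on }[s,t'].
$$

*Let signs $e^i$ and numbers $|m^i|\le n$ be known at time $s$. Put $\sigma^2=\int_s^{t'}\chi^2dA$, and for $|b|\le n$ define*

$$
\mathcal N(I)=\#\Big\{i:\ m^i+e^i\Big(\int_s^{t'}\chi\,dN^i+b\xi^i\Big)\in I\Big\},\qquad\mathcal G(I)=\sum_i\mathbf P_z(m^i+e^ib\xi^i+\sigma z\in I),
$$

*where $z$ is standard normal. Outside an event of superpolynomially small probability, for all $b$ and all intervals $I$,*

$$
\tfrac12\mathcal G(I^-)-n^{9\delta}\le\mathcal N(I)\le2\mathcal G(I^+)+n^{9\delta}.
$$

*Here $I^+$ and $I^-$ are $I$ enlarged and shrunk by $n^{-\delta}$.*

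*Proof.* In the clock $A$, each integral is a stochastic integral against $W^i$. Freeze the integrand at the left endpoints of a grid of mesh $n^{-6\delta}$, and round it to a multiple of $n^{-6\delta}$. By (6), the squared $L^2$ error is $O(n^{-4\delta})$, including the last cell. Thus $\sigma$ and all the integrals change by $O_\prec(n^{-2\delta})$.

There are at most $\exp(n^{8\delta})$ possible step functions. For each fixed one, the $n$ integrals are independent Gaussians given the past at time $s$. Round $b$ and the endpoints of $I$ to grids of polynomial size. For each choice, Chernoff's bound gives the two inequalities with failure probability $2e^{-cn^{9\delta}}$. A union bound finishes the proof, with the rounding errors absorbed in $I^\pm$. ∎
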